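# Compact feasible sets satisfying relaxed quasinormality admit C¹ lifts with LICQ and no spurious KKT points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed quasinormality (RQN) keeps the dual sequences of the safeguarded augmented Lagrangian method bounded, even when the set of Lagrange multipliers is unbounded. We show that all the degeneracy it allows can be removed by a change of variables into a space of higher dimension. If finitely many $C^1$ constraints define a compact set and satisfy RQN at each of its points, then this set is a $C^1$ image of a compact set defined by bounds and one smooth inequality, with linearly independent active gradients. The map does not depend on the objective function. A point is a KKT point of the new problem exactly when its image is a KKT point of the original one. A local version needs RQN at a single point. The result fails if RQN is weakened to AL-regularity. It also fails, already for quadratic constraints, if the map is required to be $C^2$.

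## 1 Introduction

Under the linear independence constraint qualification (LICQ), Lagrange multipliers are unique. Under the Mangasarian–Fromovitz condition (MFCQ), they form a bounded set. Without MFCQ, the multiplier estimates of a solver may diverge [6].

Andreani, Haeser, Schuverdt and Secchin [4] introduced relaxed quasinormality (RQN). They proved that it follows from the constant rank conditions and that it keeps the dual sequences of the safeguarded augmented Lagrangian method bounded. For constraints with locally Lipschitz gradients, Andreani, Haeser, Prado and Secchin [3] then showed that RQN is the weakest condition with this property and is equivalent to the local error bound. See also [7].

One motivation in [4] is that pre-processing cannot always restore MFCQ. Under constant rank conditions it can, at least locally: it suffices to delete some constraints and turn some inequalities into equalities. This goes back to Lu [10], and was developed further in [1, 5, 8]. Under RQN, no rewriting in the original variables works in general. The set $\{x\in\mathbb R^2 \mid 0\le x_1\le x_2^2\}$ satisfies RQN but is not a topological manifold with boundary, so none of its descriptions satisfies MFCQ.

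We ask whether additional variables can remove this degeneracy. Two requirements make the question meaningful. The new feasible set should be compact, since otherwise unbounded multipliers may simply be traded for unbounded variables. Also, the reformulation should not create KKT points, as squared slack variables do. The second requirement is the "1⇒1" property of Levin, Kileel and Boumal [9]. They showed that a parametrization by a manifold without boundary can have it only where the tangent cone is a subspace.

We prove that every compact feasible set satisfying RQN has a $C^1$ parametrization that meets both requirements and whose domain satisfies LICQ. No rank, convexity or semialgebraicity assumption is made. Thus all constraint qualifications between LICQ and RQN describe the same compact sets once such lifts are allowed. The result may be read as a nonlinear version of the fact that every polytope is a linear image of a simplex. It is an existence theorem: the lift has many variables and is not proposed as a numerical method.

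The proof combines a nonlinear Fourier–Motzkin elimination with Whitney's observation [14] that a $C^1$ function need not be constant on an arc of critical points. Making a parametrization $C^1$ by flattening it along a singular set is familiar from semialgebraic geometry [12]. The difficulty here is to flatten without losing any tangent direction.

Section 2 collects definitions and tools. Section 3 proves the main theorem, and Section 4 gives its consequences and a local version. Section 5 shows that two natural strengthenings are false, and Section 6 concludes.

**Notation.** The norm is Euclidean and $z_+=\max\{z,0\}$ componentwise. We write $T_S(x)$ for the Bouligand tangent cone of $S$ at $x$, and $dF$ for the differential of $F$. A map is $C^1$ on a compact set if it is $C^1$ on a neighbourhood of it. Using a cutoff, we regard it as defined on the whole space. Smooth means $C^\infty$.

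## 2 Preliminaries

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\le0\},\tag{P}$$
where $f$, $h=(h_1,\dots,h_m)$ and $g=(g_1,\dots,g_p)$ are $C^1$ and $\Omega\neq\emptyset$.

**Definition 1** ([4]). A point $\bar x\in\Omega$ satisfies *RQN* if there are no nonzero $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ and sequence $x^k\to\bar x$ such that:

1. $\nabla h(\bar x)\lambda+\nabla g(\bar x)\mu=0$;
2. $\lambda_ih_i(x^k)>0$ whenever $\lambda_i\ne0$, and $g_j(x^k)>0$ whenever $\mu_j>0$;
3. the violations $|h_i(x^k)|$ and $g_j(x^k)_+$ of all other constraints are $o(w_k)$, where $w_k$ is the smallest violation among the constraints in item 2.

The next lemma is due to [3] for locally Lipschitz gradients. We include a proof for $C^1$ data. Let $\nu(x)=\|(h(x),g(x)_+)\|$.

**Lemma 1.** *RQN holds at $\bar x$ if and only if $\operatorname{dist}(x,\Omega)\le\kappa\nu(x)$ near $\bar x$ for some $\kappa$.*

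*Proof.* Suppose that $z^k\to\bar x$ and $k\nu(z^k)<\operatorname{dist}(z^k,\Omega)$. Let $x^k$ minimize $\nu(x)+(2/k)\|x-z^k\|$. Then $\|x^k-z^k\|<\operatorname{dist}(z^k,\Omega)/2$. Hence $x^k\notin\Omega$, $x^k\to\bar x$ and $\|\nabla\nu(x^k)\|\le2/k$. Any limit point of $(h(x^k),g(x^k)_+)/\nu(x^k)$ satisfies items 1–3 along a subsequence.

Conversely, let items 1–3 hold and put $G=\lambda^Th+\mu^Tg$. Then $G(x^k)\ge c\,\nu(x^k)>0$ for some $c>0$ and all large $k$. Since $G\le0$ on $\Omega$ and $\nabla G(\bar x)=0$, we also have $G(x^k)\le o(\operatorname{dist}(x^k,\Omega))$. So the error bound fails. □

**Definition 2.** A $C^1$ map $\varphi\colon Y\to S$ between compact sets is *faithful* if it is onto and
$$d\varphi(y)\,T_Y(y)=T_S(\varphi(y))\qquad\text{for all }y\in Y.$$

The inclusion $\subseteq$ is automatic, and compositions of faithful maps are faithful.

**Example 1.** The map $(s,x_2)\mapsto(sx_2^2,x_2)$ is faithful from $[0,1]\times[-1,1]$ onto $\{0\le x_1\le x_2^2,\ |x_2|\le1\}$.

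We call a compact set $S$ *admissible* if each $\bar x\in S$ has a neighbourhood $O$ and finitely many $C^1$ functions $g_j$, nonpositive on $S\cap O$, such that
$$\operatorname{dist}(x,S)\le\kappa\max_j g_j(x)_+\qquad(x\in O).\tag{1}$$
An empty maximum is zero. By Lemma 1, a compact feasible set satisfying RQN everywhere is admissible.

Applying (1) at $x+sv$ and letting $s\downarrow0$ gives, for $x\in S\cap O$,
$$\operatorname{dist}(v,T_S(x))\le\kappa\max\{\langle\nabla g_j(x),v\rangle_+\mid g_j(x)=0\}.\tag{2}$$
Thus $T_S(x)$ equals the linearized cone and is lower semicontinuous in $x$.

If $g_j(\bar x)<0$ or $\nabla g_j(\bar x)=0$, then $g_j(x)\le o(\operatorname{dist}(x,S))$ as $x\to\bar x$, so $g_j$ can be deleted from (1) after shrinking $O$. We therefore assume that no gradient vanishes on $O$.

An admissible set is *solid* if all its tangent cones have nonempty interior. Equivalently, it is a compact set described locally by inequalities satisfying MFCQ.

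We use two classical theorems.

* **Michael [11].** Consider a lower semicontinuous map on a metric space, with nonempty closed convex values in $\mathbb R^n$. Every continuous selection on a closed subset extends to a continuous selection on the whole space.
* **Whitney [13].** Let $F$ and $G$ be continuous on a compact set, with $F(y)-F(x)-\langle G(x),y-x\rangle=o(\|y-x\|)$ uniformly on it. Then $F$ has a $C^1$ extension whose gradient equals $G$ on that set.

**Lemma 2.** *On an admissible set $S\subseteq\mathbb R^n$ there are finitely many continuous vector fields $v_i$ with $T_S(x)=\operatorname{cone}\{v_i(x)\}$ for every $x\in S$.*

*Proof.* Cover $S$ by finitely many open sets $O$ as in (1). Partition each $S\cap O$ according to the active set and the signs of the $n\times n$ minors of $[\nabla g(x)\ \ I]$. The pieces are locally closed.

The cone $T_S(x)$ is generated by the extreme rays of its intersections with the orthants. Up to sign, each such ray is spanned by the generalized cross product of $n-1$ columns of this matrix. The signs of the minors determine which of these products are tangent. So on each piece $P$, finitely many continuous fields generate $T_S$.

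The piece $P$ is closed in $S\setminus C$, where $C=\overline P\setminus P$ is closed. By Michael's theorem, each field extends to a continuous selection $v$ of $T_S$ on $S\setminus C$. Multiply it by $\min\{1,\operatorname{dist}(x,C)\}/(1+\|v\|)$ and extend it by zero. □

A *band* over a compact set $Y$ is a set
$$X=\{(y,z)\mid y\in Y,\ A(y)\le z\le B(y)\},\qquad A=\max_ja_j,\quad B=\min_kb_k,\tag{3}$$
given by finitely many $C^1$ functions with $A\le B$ on $Y$. It is enough that $A$ and $B$ have this form locally on $Y$. Indeed, a local $a_j$ can be replaced by $\chi a_j+(1-\chi)\min_YA$ for a cutoff $\chi$, and similarly for $b_k$.

**Lemma 3.** *Let $X$ be the band (3).*

(a) *$(\dot y,\dot z)\in T_X(y,z)$ if and only if $\dot y\in T_Y(y)$, $da_j(y)\dot y\le\dot z$ whenever $a_j(y)=z$, and $\dot z\le db_k(y)\dot y$ whenever $b_k(y)=z$.*

(b) *The projection $X\to Y$ is faithful.*

(c) *If $Y$ is admissible, so is $X$, with the constraints of $Y$ together with $a_j\le z\le b_k$.*

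(d) *If $\pi\colon Y'\to Y$ is faithful, then $(y',z)\mapsto(\pi(y'),z)$ is faithful from the band defined by $a_j\circ\pi$ and $b_k\circ\pi$ onto $X$.*

*Proof.* Necessity in (a) is clear. Let $y^\ell\in Y$ and $s_\ell\downarrow0$ with $(y^\ell-y)/s_\ell\to\dot y$. Projection onto $[A(y^\ell),B(y^\ell)]$ moves $z+s_\ell\dot z$ by $o(s_\ell)$ under the conditions in (a), and it always moves $z$ by $O(s_\ell)$. This proves (a) and (b). For (c), project $y$ onto $Y$ and then $z$ onto the corresponding interval, using that $A$ and $B$ are locally Lipschitz. Item (d) follows from (a). □

For $\theta>0$ let $\operatorname{smax}_\theta(x_1,\dots,x_J)=\theta\log\sum_le^{x_l/\theta}$, and let $\operatorname{smax}_0=\max$. Then $0\le\operatorname{smax}_\theta-\max\le\theta\log J$. For $\theta>0$, the derivative in $\theta$ lies in $[0,\log J]$. The derivatives in the $x_l$ are positive, sum to one, and are at most $e^{(x_l-\max x)/\theta}$.

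**Lemma 4.**

(a) *Let $C\subseteq\mathbb R^N$ be closed, and let $\beta>0$ be locally bounded away from zero on its complement. There is a smooth $\theta\ge0$ with zero set $C$ and $\theta+\|\nabla\theta\|\le\beta$ off $C$.*

(b) *Let $S$ be compact, $c\colon S\to\mathbb R^q$ continuous, and $\varepsilon\ge0$ bounded on $[0,1]$ with $\varepsilon(\sigma)=o(\sigma)$. There is a $C^1$ function $\tau(y,t)$ with $\tau=0$ and $d\tau=\sum_i c_i\,dt_i$ on $S\times\{0\}$, such that for $y\in S$ and $0<\|t\|\le1$,*
$$\langle\nabla_t\tau(y,t),t\rangle>\langle c(y),t\rangle,\qquad\tau(y,t)>\langle c(y),t\rangle+\varepsilon(\|t\|).$$

(c) *Let $x_1,\dots,x_J$ and $\theta\ge0$ be $C^1$ functions on an open set. Suppose that at each zero of $\theta$ all maximal $x_l$ have the same differential. Then $\operatorname{smax}_\theta(x)$ is $C^1$ and has this differential at the zeros of $\theta$.*

(d) *Let $M\subseteq\mathbb R^N$ be a compact smooth manifold without boundary. There are a continuous map $\iota\colon M\to\mathbb R^{2N}$ and a $C^1$ map $K$ from a neighbourhood of $\iota(M)$ to $M$, with $K\circ\iota=\mathrm{id}$ and $dK=0$ on $\iota(M)$.*

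*Proof.* (a) Sum a locally finite family of bump functions on the complement of $C$, with sufficiently small positive coefficients.

(b) Whitney's theorem gives $\tau_0$ with the prescribed value and differential. Choose a continuous increasing $\omega$ with $\omega(0)=0$ such that, for $0<\sigma\le1$,
$$\omega(\sigma)>\sup_{y\in S,\ \|t\|\le\sigma}\|\nabla_t\tau_0(y,t)-c(y)\|,\qquad \sigma\omega(\sigma/2)>2\varepsilon(\sigma).$$
Take $\tau=\tau_0+2\int_0^{\|t\|}\omega$.

(c) At a zero $\xi$ of $\theta$ we have $d\theta=0$, which gives differentiability at $\xi$. Near $\xi$, the differential is a convex combination of the $dx_l$ plus a bounded multiple of $d\theta$. The weights of the indices that are not maximal at $\xi$ tend to zero as we approach $\xi$.

(d) The standard parametrization $k$ of the von Koch curve by a compact interval satisfies $\|k(a)-k(b)\|\ge c|a-b|^\alpha$, where $\alpha=\log3/\log4<1$. Define $\iota$ by applying $k$ to each coordinate. Then $\iota^{-1}$ is Hölder with exponent $1/\alpha>1$, so Whitney's theorem extends it with zero differential on $\iota(M)$. Compose the extension with the nearest point projection onto $M$. □

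## 3 Main results

**Theorem 1.** *Suppose that $\Omega$ is compact and that RQN holds at each of its points. Then there are:*

* *a compact set $U=\{\gamma\le0\}$, with $\gamma$ smooth and $\nabla\gamma\ne0$ on $\{\gamma=0\}$;*
* *a compact box $\mathbb B$ with nonempty interior;*
* *a faithful $C^1$ map $\varphi\colon U\times\mathbb B\to\Omega$.*

We first treat solid sets. We then show that a band over a solid set is a faithful image of a solid set. Finally, we reduce every admissible set to these two cases.

**Proposition 1.** *Let $Y\subseteq\mathbb R^N$ be solid, let $v_1,\dots,v_q$ be continuous fields generating $T_Y$, and let $0\le\varepsilon(\sigma)=o(\sigma)$ with $\varepsilon(0)=0$. There are a set $U$ as in Theorem 1, a box $W$, a number $\delta\in(0,1/q)$ and a faithful map*
$$\pi\colon Z=U\times W\times[0,\delta]^q\to Y$$
*with the following properties. Here $t$ is the last block of $\xi\in Z$, and $y=\pi(\xi)$.*

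(a) *$\pi$ maps $Z\cap\{t=0\}$ onto $Y$.*

(b) *If $y\in\partial Y$, then $t=0$ and $d\pi(\xi)=\sum_iv_i(y)\,dt_i$.*

(c) *If $y\in\operatorname{int}Y$ and $\dot y\in\mathbb R^N$, then for all large $\lambda$ some $\dot\xi\in T_Z(\xi)$ satisfies $d\pi(\xi)\dot\xi=\dot y$ and $\dot t=-\lambda t$.*

(d) *The ball of radius $\varepsilon(\|t\|)$ centred at $y-\sum_it_iv_i(y)$ is contained in $Y$.*

*Proof.* Faithfulness follows from (a)–(c), so it suffices to obtain (a)–(d).

*Step 1: a collar.* By MFCQ and a partition of unity, there is a smooth field $V$ with $V(y)\in\operatorname{int}T_Y(y)$ on $\partial Y$. Gluing the local functions $\max_jg_j$ gives a Lipschitz function near $\partial Y$. It is negative in $\operatorname{int}Y$ and positive outside $Y$, and close to $\partial Y$ it decreases at a uniform rate along $V$. A fine mollification also decreases along $V$. Its zero set is therefore a compact smooth hypersurface $M$, as close to $\partial Y$ as we wish.

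After rescaling $V$, its flow gives smooth coordinates $(u,r)\in M\times(-2,2)$ on a neighbourhood of $\partial Y$, called the collar. In these coordinates $Y=\{r\ge e(u)\}$, with $|e|<1/4$. By the implicit function theorem and cutoffs, $e=\max_le_l$ for finitely many $C^1$ functions on $M$. Let $U$ be obtained from $Y$ by replacing $\{r\ge e(u)\}$ with $\{r\ge0\}$. It is a compact domain with smooth boundary $M$.

*Step 2: a tightened set.* At the boundary point $(u,e(u))$, write $v_i=(v_i'(u),v_i''(u))\in T_uM\times\mathbb R$, and put
$$c_{il}(u)=\big(v_i''(u)-de_l(u)v_i'(u)\big)_+ .$$
The expression in parentheses is nonnegative when $e_l(u)=e(u)$.

For small $t\ge0$, the ball in (d) lies within distance $C_0\|t\|$ of $y$, for a constant $C_0$. If $y=(u,r)$ is within this distance of $\partial Y$, each point $(u',r')$ of the ball satisfies
$$e_l(u')-r'\le e_l(u)-r+\sum_ic_{il}(u)t_i+\varepsilon_1(\|t\|),\tag{4}$$
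where $\varepsilon_1(\sigma)=o(\sigma)$ does not depend on the points. Let $\tau_l(u,t)$ be given by Lemma 4(b) for $(c_{il})_i$ and $\varepsilon_1$, and set
$$E(u,t,\theta)=\theta+\operatorname{smax}_\theta\big((e_l(u)+\tau_l(u,t))_l\big).$$

Take $\iota$ and $K$ from Lemma 4(d), a box $W\supseteq\iota(M)$, and smooth maps $\iota_k$ with $\|\iota_k-\iota\|\le2^{-k}$. For small enough $\epsilon_k>0$, the function
$$H(u,w,t)=\|t\|^2+\sum_{k\ge1}\epsilon_k\big(\|w-\iota_k(u)\|^2-4^{-k}\big)_+^2$$
is $C^1$. It is convex in $(w,t)$ and vanishes exactly when $w=\iota(u)$ and $t=0$.

Let $\hat Z$ consist of the points $(y,w,t)\in Y\times W\times[0,\delta]^q$ that satisfy
$$r\ge E(u,t,H(u,w,t))\tag{5}$$
whenever $y=(u,r)$ lies in the collar. We take $\delta$, the $\epsilon_k$ and a number $\eta>0$ so small that all values of $E$ used here and below lie in $(-1/3,1/3)$.

The projection $\hat Z\to Y$ satisfies (a), by taking $w=\iota(u)$. It satisfies (d) by (4) and (5).

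It also satisfies (c). This is clear outside the collar and where (5) is strict. If (5) is active and $y\in\operatorname{int}Y$, then $H>0$. Along the feasible direction $(0,\iota(u)-w,-t)$, the derivative of $H$ is negative and those of the $\tau_l$ are nonpositive. So the right side of (5) has negative derivative in this direction. Hence $(\dot y,\lambda(\iota(u)-w),-\lambda t)$ is tangent to $\hat Z$ for large $\lambda$.

*Step 3: a parametrization of $\hat Z$.* Let $\theta_0\ge0$ be smooth with zero set $\iota(M)$. Choose $\delta_0<1/2$, smaller than the injectivity radius of $M$, such that $K$ is defined near $\{w\in W\mid\theta_0(w)\le\delta_0^2\}$. Let $\beta$ be smooth and nondecreasing, with $\beta(0)=0$, $\beta>0$ on $(0,\infty)$ and $\beta=1$ on $[\delta_0^2,\infty)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ for $s\le1/3$ and to $0$ for $s\ge2/3$.

Whitney's theorem, followed by projection onto $M$, gives a $C^1$ map $R(u,t)\in M$ with $R(u,0)=u$ and $\partial_{t_i}R(u,0)=v_i'(u)$. For small $\delta$, each $R(\cdot,t)$ is a diffeomorphism of $M$.

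For a point of $Z$ whose first block has collar coordinates $(u_0,s)$, define successively
$$\begin{aligned}
u_1&=\exp_{K(w)}\!\Big(\beta\big(\operatorname{dist}_M(u_0,K(w))^2+\theta_0(w)+\|t\|^2+s^2\big)\,\exp_{K(w)}^{-1}u_0\Big),\\
u&=R(u_1,\chi(s)t),\\
\tilde H&=H+\eta s(s+H),\qquad\text{where }H=H(u,w,t),\\
r&=(1-\chi(s))s+\chi(s)E(u,t,\tilde H).
\end{aligned}$$
In the first line we set $u_1=u_0$ if $\theta_0(w)\ge\delta_0^2$ or $\operatorname{dist}_M(u_0,K(w))\ge\delta_0$. Put $\Theta(u_0,s,w,t)=(u,r,w,t)$. This is the identity for $s\ge2/3$, and we extend it by the identity to the rest of $Z$. Let
$$\Sigma=\{s=0,\ t=0,\ w=\iota(u_0)\}.$$

For fixed $(s,w,t)$, the map $u_0\mapsto u_1$ strictly preserves the order of points along each geodesic ray from $K(w)$ in the ball of radius $\delta_0$, and is the identity outside that ball. So it is a $C^1$ homeomorphism of $M$ fixing $K(w)$, and its differential is singular only at points of $\Sigma$. Consequently $\tilde H$ vanishes exactly on $\Sigma$.

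For fixed $(u,w,t)$ we have, off $\Sigma$,
$$\frac{\partial r}{\partial s}=1-\chi+\chi'\,(E-s)+\chi\,\eta\,(2s+H)\,\partial_\theta E>0 .$$
At $s=0$, the value of $r$ is the right side of (5). Therefore $\Theta$ is a homeomorphism of $Z$ onto $\hat Z$ and a local $C^1$ diffeomorphism off $\Sigma$. Let $\pi$ be its $y$-component. Then $\pi^{-1}(\partial Y)=\Sigma$, and $\pi$ inherits (a), (c) and (d).

*Step 4: regularity on $\Sigma$.* The formulas make sense on a neighbourhood of $Z$, where $\tilde H$ is still nonnegative with zero set $\Sigma$. On $\Sigma$ we have $dK=0$, and both factors inside the exponential vanish. Hence $du_1=0$ and $du=\sum_iv_i'\,dt_i$. For every $l$ with $e_l(u)=e(u)$, it follows that
$$d(e_l+\tau_l)=\sum_i\big(de_l\,v_i'+c_{il}\big)dt_i=\sum_iv_i''\,dt_i .$$
By Lemma 4(c), $r$ is $C^1$ and $dr=\sum_iv_i''\,dt_i$ on $\Sigma$. Thus $\pi$ is $C^1$ and (b) holds. □

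We call the band (3) *tangential* if $a_j(y)=b_k(y)$ with $y\in Y$ implies $\nabla a_j(y)=\nabla b_k(y)$. Such a band can be opened up as in Example 1, provided that the kinks of $A$ and $B$ are handled with care.

**Proposition 2.** *A tangential band over a solid set is a faithful image of a solid set.*

*Proof.* Let $C=\{y\in Y\mid A(y)=B(y)\}$. If $C$ is empty, then $X$ is solid. Otherwise put $\Delta=\operatorname{dist}(\cdot,C)$, and let $J$ bound the numbers of functions $a_j$ and $b_k$.

At a point of $C$, all maximal $a_j$ and all minimal $b_k$ have the same gradient. By compactness there is a continuous increasing $\omega$ with $\omega(0)=0$ such that, near $C$,
$$\|\nabla a_j-\nabla a_l\|\le\omega(\Delta)\quad\text{whenever }a_j,a_l\ge A-\Delta,$$
and likewise for the $b_k$. Choose a smooth $c$ on the complement of $C$, within a factor two of $\sqrt{\omega(\Delta)+\Delta}$.

Let $\psi\colon\mathbb R\to\mathbb R$ be smooth and bounded, with $\psi'>0$, $\psi(x)=x$ on $[-\log J,0]$, and $(1+|x|)\psi'(x)$ bounded. Lemma 4(a) gives a smooth $\theta\ge0$ with zero set $C$ such that
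$$\theta+\|\nabla\theta\|\le\Delta^2,\qquad\theta\|\nabla c\|\le\Delta c^2,\qquad3(\log J+\sup\psi)\,\theta\le B-A\ \text{ on }Y.$$
By Lemma 4(c), $a=\operatorname{smax}_\theta(a_j)$ and $b=-\operatorname{smax}_\theta(-b_k)$ are $C^1$. Their values and gradients agree on $C$. Define
$$\alpha_j=\frac\theta c\,\psi\Big(\frac{a_j-a}\theta\Big),\qquad\beta_k=\frac\theta c\,\psi\Big(\frac{b-b_k}\theta\Big),\qquad Q(y,v)=\theta\,\psi\Big(\frac{cv}\theta\Big),$$
all extended by zero for $y\in C$.

These functions are $o(\Delta)$, so their differentials vanish over $C$. We check that the differentials are continuous there. With $x$ denoting the argument of $\psi$,
$$\nabla\alpha_j=\frac{\psi'\,\nabla(a_j-a)}c+\frac{(\psi-x\psi')\nabla\theta}c-\frac{\theta\psi\nabla c}{c^2}.$$
The last two terms tend to zero with $\Delta$. If $a_j<A-\Delta$, then $|x|\ge1/\Delta$ and $\psi'=O(\Delta)$. Otherwise $\|\nabla(a_j-a)\|\le\omega(\Delta)+O(e^{-1/\Delta}+\Delta^2)$. In both cases the first term tends to zero as well. The same argument applies to $\beta_k$. Finally,
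$$\partial_vQ=c\psi'\to0,\qquad\nabla_yQ=(\psi-x\psi')\nabla\theta+x\psi'\,\theta\nabla c/c\to0 .$$

Since $\alpha_j,\beta_k\le0$, the set
$$Y'=\{(y,v,v',s)\mid y\in Y,\ \max_j\alpha_j(y)\le v\le1,\ \max_k\beta_k(y)\le v'\le1,\ 0\le s\le1\}$$
is solid. Map it to $(y,z)$, where
$$z=(1-s)P+sP',\qquad P=a(y)+Q(y,v),\qquad P'=b(y)-Q(y,v').$$

Over $y\in C$ we have $z=A(y)$ and $dz=da$. By Lemma 3(b), each $\dot y\in T_Y(y)$ lifts to a tangent vector of $Y'$. So we obtain all of $T_X=\{(\dot y,da\,\dot y)\mid \dot y\in T_Y(y)\}$.

Over $y\notin C$ we have $\max_j\alpha_j=(A-a)/c$. Thus $P$ increases with $v$, with positive derivative, from $A$ to $P_1=a+Q(y,1)$. Similarly $P'$ decreases from $B$ to $P_1'=b-Q(y,1)$, and $P_1<P_1'$. Hence $(y,z,P,P')$ are $C^1$ coordinates, in which $Y'$ is given by
$$(y,z)\in X,\qquad A\le P\le\min\{P_1,z\},\qquad\max\{P_1',z\}\le P'\le B.$$
This is a band over a band over $X$, and Lemma 3(b) completes the proof. □

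A band can fail to be tangential only over $\partial Y$, as happens for $|z|\le y_1y_2^2$ over $y_1\ge0$. We remove this obstacle using Proposition 1.

**Proposition 3.** *Every band $X$ over a solid set $Y$ is a faithful image of a tangential band over a solid set.*

*Proof.* By Lemmas 2 and 3(c), finitely many continuous fields generate $T_X$. Evaluate each of them at $(y,A(y))$ and at $(y,B(y))$. This gives continuous fields $(v_i(y),\zeta_i(y))$, $i=1,\dots,q$, on $Y$. By Lemma 3(b), the $v_i$ generate $T_Y$. Apply Lemma 4(b) to obtain $\tau_j(y,t)$ and $\tau_k'(y,t)$ with slopes
$$c_{ij}=(\zeta_i-da_j\,v_i)_+,\qquad c'_{ik}=(db_k\,v_i-\zeta_i)_+ .$$

Put $F_{jk}=b_k-a_j$, which is nonnegative on $Y$. Where $F_{jk}=0$, both expressions in parentheses are nonnegative, so
$$c_{ij}+c'_{ik}=dF_{jk}\,v_i.\tag{6}$$
By compactness, the difference between the two sides of (6) tends to zero uniformly as $F_{jk}\to0$. Also $\tau_j+\tau_k'=O(\|t\|)$. Taylor's formula therefore gives a function $e(\sigma)=o(\sigma)$, positive for $\sigma>0$, such that for $y\in Y$ and small $t\ge0$,
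$$F_{jk}(y)\le\tau_j(y,t)+\tau_k'(y,t)\ \Longrightarrow\ F_{jk}\Big(y-\sum_it_iv_i(y)\Big)\le e(\|t\|).\tag{7}$$
Apply Proposition 1 with $\varepsilon(\sigma)=\sqrt{\sigma e(\sigma)}$. As before, write $y=\pi(\xi)$ for $\xi\in Z$.

*Step 1: the exceptional sets.* Let $Z_{jk}$ be the closure of the set of $\xi\in Z$ with $t\ne0$ that satisfy the premise of (7). We claim that
$$\xi\in Z_{jk},\quad F_{jk}(y)=0\quad\Longrightarrow\quad\nabla F_{jk}(y)=0.\tag{8}$$
This is clear if $y\in\operatorname{int}Y$. Otherwise $t=0$, and $\xi$ is a limit of points that satisfy the premise with $0<\|t\|\to0$. For these points, $F_{jk}$ is nonnegative on the ball in Proposition 1(d). By (7), its value at the centre is negligible compared with the radius. The centres tend to $y$, and (8) follows.

Let $D_j$ be the closed set of $y\in Y$ at which $F_{jk}$ and $\nabla F_{jk}$ both vanish for some $k$. Define $D_k'$ symmetrically. By (8) and Lemma 4(a), there are smooth functions $\theta_j,\theta_k'\ge0$, with zero sets $D_j$ and $D_k'$, such that
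$$\theta_j\le F_{jk}/3\quad\text{and}\quad\theta_k'\le F_{jk}/3\quad\text{on }\pi(Z_{jk}),\quad\text{for all }j,k.$$

*Step 2: the new band.* Put $P_j=\theta_j\tanh(\tau_j/\theta_j)$, extended by zero where $\theta_j=0$. Define $P_k'$ in the same way. With $x=\tau_j/\theta_j$,
$$dP_j=\operatorname{sech}^2x\;d\tau_j+(\tanh x-x\operatorname{sech}^2x)\,d\theta_j .$$
If $y\in D_j$, then all $c_{ij}(y)$ vanish by (6). So at such $y$ and $\|t\|<1$, either $t=0$ and $d\tau_j=0$, or $\tau_j>0$. Together with $|P_j|\le\theta_j$, this shows that $P_j$ is $C^1$ for $\|t\|<1$, with $dP_j=0$ over $D_j$. Moreover, $dP_j=d\tau_j$ on $Y\times\{0\}$.

On $Z$ define
$$\tilde a_j=a_j(y)+P_j(y,t),\qquad\tilde b_k=b_k(y)-P_k'(y,t).$$
There we have $0\le P_j\le\min\{\tau_j,\theta_j\}$, and likewise for $P_k'$. Hence $\tilde b_k-\tilde a_j$ equals $F_{jk}$ when $t=0$, is at least $F_{jk}/3$ on $Z_{jk}$, and is positive elsewhere. These functions therefore define a band $\tilde X$ over the solid set $Z$.

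Suppose that $\tilde a_j(\xi)=\tilde b_k(\xi)$. Then $F_{jk}(y)=0$. If $y\in\operatorname{int}Y$, then $\nabla F_{jk}(y)=0$ and $y\in D_j\cap D_k'$, so $d\tilde a_j=d\tilde b_k$. If $y\in\partial Y$, Proposition 1(b) gives $d\tilde a_j=\sum_i\zeta_i\,dt_i=d\tilde b_k$. Thus $\tilde X$ is tangential.

*Step 3: faithfulness.* By Proposition 1(a), the map $(\xi,z)\mapsto(y,z)$ sends $\tilde X$ onto $X$.

Let $y\in\partial Y$, so that $t=0$. If $A(y)<z<B(y)$, the faithfulness of $\pi$ suffices. Otherwise, consider the fields $(v_i,\zeta_i)$ that were evaluated at $(y,z)$. For these indices $i$, every active $\tilde a_j$ and $\tilde b_k$ has derivative $\zeta_i$ with respect to $t_i$. So $(\partial_{t_i},\zeta_i)$ is tangent to $\tilde X$, and the images $(v_i,\zeta_i)$ generate $T_X(y,z)$.

Let $y\in\operatorname{int}Y$ and $(\dot y,\dot z)\in T_X(y,z)$. Take $\dot\xi$ from Proposition 1(c), and suppose that $\tilde a_j(\xi)=z$.

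* If $P_j=0$, then $a_j(y)=z$, and $t=0$ or $y\in D_j$. In both cases $dP_j\,\dot\xi=0$, so $d\tilde a_j\,\dot\xi\le\dot z$.
* If $P_j>0$, then $\langle\nabla_tP_j,t\rangle>0$, so $d\tilde a_j\,\dot\xi\to-\infty$ as $\lambda\to\infty$.

The upper constraints are symmetric. By Lemma 3(a), $(\dot\xi,\dot z)$ is tangent to $\tilde X$ for large $\lambda$. □

The last ingredient is an elimination step that raises the dimension of the tangent cones. An *iterated band* is obtained by forming bands finitely many times.

**Proposition 4.** *Let $S\subseteq\mathbb R^n$ be admissible, with all tangent cones of dimension at least $\ell$, where $\ell<n$. Let $\mathcal G$ be the union of the hyperplanes of any sufficiently fine coordinate grid of cubes. Then there is an admissible set $S'\subseteq\mathbb R^n$ containing $S$ such that:*

(a) *$S$ is a faithful image of an iterated band over $S'$;*

(b) *$S'\cap\mathcal G=S\cap\mathcal G$, and $\dim T_{S'}(y)\ge\ell+1$ for $y\in S'\setminus\mathcal G$.*

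*Proof.* Near each point of $S$, choose a unit vector $e$ that is orthogonal to none of the gradients in (1). Solve the constraints for the coordinate along $e$. This gives, on a ball, a description
$$a_j(x)\le0\le b_k(x),\qquad\partial_ea_j\equiv\partial_eb_k\equiv1,$$
which still has an error bound. Either family of functions may be empty.

Consider the open cubes $Q$ of the grid whose closures meet $S$. If the grid is fine, each concentric cube $5Q$ lies in one of these balls. Let $e_Q$ be the corresponding vector, and let $L$ be a Lipschitz constant for all the functions involved. Choose a smooth $\eta_Q\ge0$, positive exactly on $Q$, with $\|\nabla\eta_Q\|\le1/2$. Put
$$X=\Big\{(y,s)\ \Big|\ |s_Q|\le\eta_Q(y)\text{ for all }Q,\quad y-\sum_Qs_Qe_Q\in S\Big\},$$
and let $S'$ be the projection of $X$ on the $y$-space.

For $|\lambda_Q|\le1$, the map $\Psi_\lambda(y)=y-\sum_Q\lambda_Q\eta_Q(y)e_Q$ is a diffeomorphism of $\mathbb R^n$ with a 2-Lipschitz inverse. It fixes the points of $\mathcal G$ and preserves each cube. We have $S'=\bigcup_\lambda\Psi_\lambda^{-1}(S)$, so $S\subseteq S'$ and $S'\cap\mathcal G=S\cap\mathcal G$.

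The map $X\to S$ given by $(y,s)\mapsto y-\sum_Q s_Qe_Q$ has a $C^1$ section through every point of $X$, namely $y=\Psi_\lambda^{-1}(x)$ and $s_Q=\lambda_Q\eta_Q(y)$. So it is faithful.

*$X$ is an iterated band.* On $3Q$, put $\hat\eta_Q=L\sum_{Q'\ne Q}\eta_{Q'}$ and
$$A_Q=\max\{-\eta_Q,\ \max_j(a_j-\hat\eta_Q)\},\qquad B_Q=\min\{\eta_Q,\ \min_k(b_k+\hat\eta_Q)\},$$
omitting empty families. For $y\in\overline Q$, the condition $A_Q(y)\le s\le B_Q(y)$ says exactly that $|s|\le\eta_Q(y)$ and $y-se_Q\in S$. A point $y\in S'\cap(3Q\setminus Q)$ lies within distance $\hat\eta_Q(y)/L$ of $S\cap5Q$, so $A_Q(y)=B_Q(y)=0$.

Extend both functions by zero to the rest of $S'$. They are locally a maximum and a minimum of $C^1$ functions, and
$$X=\{(y,s)\mid y\in S',\ A_Q(y)\le s_Q\le B_Q(y)\text{ for all }Q\}.$$

*$S'$ is admissible.* Near $\bar y\in S'$, use the conditions $A_Q\le B_Q$ for the cubes with $\bar y\in\overline Q$. They amount to finitely many $C^1$ inequalities that hold on $S'$. Any $y$ near $\bar y$ lies in one of these closed cubes. Put $v=(A_Q(y)-B_Q(y))_+$ and $s=\min\{A_Q(y),\eta_Q(y)\}$. Then
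$$|s|\le\eta_Q(y),\qquad a_j(y)-s\le v,\qquad s-b_k(y)\le v.$$
Hence $\operatorname{dist}(y-se_Q,S)\le\kappa v$. Since $y-se_Q=\Psi_\lambda(y)$ for some $\lambda$, we obtain $\operatorname{dist}(y,S')\le2\kappa v$.

*Dimensions.* Let $y\in S'\cap Q$, and choose $\lambda$ with $x=\Psi_\lambda(y)\in S$. Varying $x$ and $\lambda_Q$ in $\Psi_\lambda^{-1}(x)$ shows that the span of $T_{S'}(y)$ contains $e_Q$ and $T_S(x)$. If $T_S(x)$ has empty interior, some active gradient is orthogonal to it. This gradient is not orthogonal to $e_Q$, so $e_Q\notin\operatorname{span}T_S(x)$. This proves (b). □

*Proof of Theorem 1.* Call a compact set *liftable* if it is a faithful image of a solid set. Faithful images of liftable sets are liftable. By Lemma 3(d) and Propositions 2 and 3, bands over liftable sets are liftable. Hence, in Proposition 4, $S$ is liftable whenever $S'$ is.

Starting from an admissible set, apply Proposition 4 a total of $n+1$ times with the same $\ell$. Use grids $\mathcal G_0,\dots,\mathcal G_n$, no two of which share a hyperplane. The sets increase at each step, so by (b) any point of the final set with a tangent cone of dimension $\ell$ lies in every $\mathcal G_i$. There is no such point: two of the $n+1$ hyperplanes through it would be parallel, and hence equal.

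Starting from $\Omega$ and doing this for $\ell=0,\dots,n-1$, we reach a solid set. So $\Omega$ is a faithful image of a solid set $Y$. Lemma 2 and Proposition 1 give a faithful map $U\times\mathbb B\to Y$, and we compose the two maps. □

## 4 Consequences and extensions

With $\varphi$ as in Theorem 1, consider the lifted problem
$$\min f(\varphi(\xi))\quad\text{s.t.}\quad\xi=(\xi',\xi''),\quad\gamma(\xi')\le0,\quad\xi''\in\mathbb B.\tag{P$'$}$$

**Corollary 1.** *Under the assumptions of Theorem 1, LICQ holds at every feasible point of (P′). For every $C^1$ objective $f$, a feasible point $\xi$ is a KKT point of (P′) if and only if $\varphi(\xi)$ is a KKT point of (P). The same is true for global minimizers.*

*Proof.* The active constraints have nonzero gradients and involve disjoint sets of variables, so LICQ holds. In both problems the tangent cone equals the linearized cone. The KKT conditions therefore say that the derivative of the objective is nonnegative on the tangent cone. By faithfulness, the two statements are equivalent. The last assertion holds because $\varphi$ is onto. □

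In particular, suppose that a method applied to (P′) produces points converging to a feasible point. Suppose also that its multiplier estimates are nonnegative and that the stationarity and complementarity residuals tend to zero. Then the estimates converge by LICQ, whatever the method, and the limit is mapped to a KKT point of (P).

A local minimizer of (P′) is mapped to a KKT point, but faithfulness does not make that point a local minimizer. In Example 1, this occurs at $s=x_2=0$ for $f=x_2^2/2-x_1$.

Neither compactness nor a global constraint qualification is needed for a local statement.

**Theorem 2.** *If RQN holds at $\bar x\in\Omega$, then the conclusion of Theorem 1 holds for $\Omega\cap\{\|x-\bar x\|\le R\}$ for all sufficiently small $R>0$.*

*Proof.* By Lemma 1, RQN holds at all feasible points near $\bar x$. It suffices to show that it persists at points $x\in\Omega$ with $\|x-\bar x\|=R$ when we add the constraint $\|x-\bar x\|^2\le R^2$.

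Write the equalities as pairs of inequalities. Each original constraint active at $x$ satisfies $\langle\nabla g_j(x),\bar x-x\rangle\le o(R)$. By (2), there is $v\in T_\Omega(x)$ with $\langle x-\bar x,v\rangle<0$.

A multiplier as in Definition 1 is supported on active constraints. Taking the scalar product of item 1 with $v$ shows that its component for the new constraint is zero. It would therefore violate RQN for the original constraints. □

**Corollary 2.** *Fix any constraint qualification that follows from LICQ and implies RQN. A compact set is a faithful image of a compact feasible set satisfying this condition everywhere if and only if it is a faithful image of one satisfying LICQ everywhere.*

*Proof.* Compose with the map of Theorem 1. The converse is immediate. □

By [4], this covers MFCQ, quasinormality, and the constant rank conditions up to the constant rank of the subspace component condition.

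## 5 Weaker constraint qualifications and smoother lifts

A feasible point $\bar x$ is *AL-regular* [2] if every limit of vectors
$$\rho\,\big(\nabla h(x)h(x)+\nabla g(x)g(x)_+\big),\qquad x\to\bar x,\quad\rho\to\infty,$$
belongs to the polar of the linearized cone at $\bar x$. This condition is weaker than RQN [4]. It implies Abadie's condition, and it ensures that a feasible limit point of the safeguarded augmented Lagrangian method is a KKT point [2]. It is not enough for Theorem 1.

**Example 2** (AL-regularity does not suffice). Let $F$ be smooth on $\mathbb R\setminus\{0\}$, with $F(0)=0$ and
$$F(x)=|x|^{1/4}+\frac{\sin^2(\pi/x)}{|\log|x||}\qquad(0<|x|\le3/4).$$
Consider the smooth constraints
$$e^{-1/x^2}(F(x)-z)\le0,\qquad\pm x-z^3\le0,\qquad0\le z\le3,\qquad\pm x\le\tfrac12,$$
where the first function is zero at $x=0$. They define $\Omega=\{|x|\le1/2,\ F(x)\le z\le3\}$.

Where $x\ne0$, LICQ holds. Near a feasible point $(0,z)$ with $z>0$, only the constraint $z\le3$ can be violated, so the error bound holds. At the origin the active gradients generate $\mathbb R\times\mathbb R_-$, and every constraint that can be violated nearby has its gradient in this cone. So all feasible points are AL-regular.

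Take the points $(1/k,k^{-1/4})\in\Omega$ with $k_0\le k\le2k_0$. A path in $\Omega$ joining two of them must reach the height $1/\log(2k_0)$. For large $k_0$, its length is therefore at least $1/\log(2k_0)$.

On the other hand, a compact feasible set satisfying LICQ is covered by finitely many Lipschitz images of cubes contained in it. So for some $d$, any $C^1$ image of it is covered by $O(r^{-d})$ sets whose points can be joined, within the image, by paths shorter than $r$. If $\Omega$ were such an image, we would have $k_0=O((\log k_0)^d)$. This is false.

The class $C^1$ in Theorem 1 cannot be replaced by $C^2$, even for polynomial data and even if we ask only for MFCQ.

**Theorem 3.** *The compact set*
$$\Omega=\{(x,z)\in\mathbb R^2\times\mathbb R\mid\pm x_1x_2\le z\le\|x\|^2,\ \|x\|^2\le1\}$$
*satisfies RQN everywhere. It is not the image, under a faithful $C^2$ map, of any compact set defined by $C^2$ constraints satisfying MFCQ everywhere.*

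*Proof.* The set is a band over the disc, so RQN holds by Lemmas 1 and 3(c). Also $T_\Omega(0)=\mathbb R^2\times\{0\}$.

Suppose that $\varphi\colon Y\to\Omega$ is such a map. By compactness there are $s_k\downarrow0$ and points $y^k\to\bar y$ in $Y$ with $\varphi(y^k)=(s_ke_1,0)$.

By faithfulness, the first two components of $\varphi$ form a submersion at $\bar y$ on the manifold defined by the equality constraints. Choose $C^2$ coordinates $(x,w)$ on this manifold, centred at $\bar y$, in which
$$\varphi(x,w)=(x,\zeta(x,w)),\qquad Y=\{G(x,w)\le0\},\qquad y^k=(s_ke_1,w^k).$$

The convex cone $T_Y(\bar y)$ has nonempty interior and projects onto $\mathbb R^2$. So its interior contains a vector $(0,\hat w)$. For a large constant $C$, the points $\tilde w^k=w^k+Cs_k\hat w$ then satisfy $G(0,\tilde w^k)<0$ for large $k$.

If $G(0,w)<0$, then $0\le\zeta(x,w)\le\|x\|^2$ for small $x$. Hence $\nabla\zeta(0,w)=0$ on this open set of $w$, and its derivative in $w$ vanishes there too. By continuity, $\nabla^2\zeta(\bar y)$ vanishes outside its $xx$-block, which we call $Q$. Since $y^k-(0,\tilde w^k)=s_k(e_1,-C\hat w)$, we obtain
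$$\nabla\zeta(y^k)=s_k(Qe_1,0)+o(s_k).$$

Both functions $\pm x_1x_2-\zeta$ attain a local maximum on $Y$ at $y^k$. So their gradients $s_k(\pm e_2-Qe_1,0)+o(s_k)$ are normal to $Y$ at $y^k$. Under MFCQ the normal cone map has closed graph, so both vectors $(\pm e_2-Qe_1,0)$ are normal at $\bar y$. Since $T_Y(\bar y)$ projects onto $\mathbb R^2$, both must vanish. This is impossible. □

## 6 Conclusions

Constant rank conditions were known to reduce locally to MFCQ by rewriting the constraints. We have shown that RQN, which was introduced to bound the dual sequences of one method, reduces to LICQ by a $C^1$ lift with compact domain and no spurious KKT points. The reduction is global for compact feasible sets satisfying RQN everywhere, and local around any single RQN point.

Example 2 shows that the weaker condition governing primal convergence of the augmented Lagrangian method does not allow such a reduction. Theorem 3 shows that it is not always available with second derivatives, so an analysis of the degenerate problem itself, as in [3, 4], remains necessary in that setting. We leave open whether the lift can have a Lipschitz derivative when the constraints do, and how many variables it needs.
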